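\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf 1}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cE}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}{\mathrm{av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{The approximability of spectral graph coarsening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
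We study the problem of coarsening an $N$-vertex graph to $n$ blocks while minimizing the restricted spectral approximation error on its first $k$ Laplacian eigenvectors. Loukas (2019) left open whether a polynomial-time algorithm can approximate the smallest achievable error. We show that none can unless $\mathrm P=\mathrm{NP}$, already for $k=2$ and unweighted graphs. For all fixed $\delta,\eta>0$, it is NP-hard to distinguish graphs in which a constant number of connected blocks gives error $N^{-\Omega(1)}$ from graphs in which $N^{1-\eta}$ connected blocks cannot give error below $1-\delta$. A single block has error one. When blocks need not be connected, the best approximation factor for $k=2$ is $\kappa^{1/2-o(1)}$, where $\kappa$ is the condition number of the Laplacian. One-dimensional $k$-means achieves $\sqrt\kappa$, and the lower bound survives any constant-factor increase in the number of blocks. Finally, for unrestricted blocks and an optimized reduction matrix, one minimum cut attains the optimal squared error for $k=2$ up to an additive $\gamma$, using $O(n\gamma^{-1}\log N)$ blocks. This algorithm extends to each fixed $k$, with a constant-factor loss and polynomially many blocks.
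\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

Graph coarsening merges groups of vertices so that a spectral method or a graph neural network can be run on a smaller graph. Let $L$ be the Laplacian of a connected graph on $N$ vertices, and let $\cP$ be a partition of the vertices into $n$ connected blocks. A signal $x$ that is sent to the coarse graph and lifted back becomes its blockwise average $A_{\cP}x$. The coarse graph is a useful substitute if this operation nearly preserves smooth signals. The computational task is to find a partition that does so about as well as any other of the same size.

\citet{Loukas2019}, building on \citet{LV2018}, made this task precise through \emph{restricted spectral approximation}. He showed that a small approximation error preserves eigenvalues, eigenspaces and cuts, and gave greedy local variation algorithms for reducing it. These algorithms are used to scale graph neural networks \citep{Huang2021,CoRe2026}, and the same error controls message passing on the coarse graph \citep{JK2024}. Loukas left two related questions open. How can one determine the smallest error achievable for a given subspace and target size? Can a polynomial-time algorithm provably approximate it? Current methods for choosing the partition remain heuristic in this respect; see \citet{GraCo2026} for a recent account. We know of no earlier guarantee relative to the optimum, and of no earlier inapproximability theorem.

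The objective is
\[
 \eps_k^{\av}(\cP)=\max\bigl\{\|x-A_{\cP}x\|_L:\ x\in U_k,\ \|x\|_L=1\bigr\},
\]
where $\|x\|_L^2=x^\top Lx$ and $U_k$ is spanned by the first $k$ eigenvectors. Other reduction matrices can replace averaging and may lower the error \citep{JKR2025}. Our lower bounds cover all such choices at once. In the positive instances plain averaging succeeds, and in the negative instances every block-constant approximation fails. The lower bounds use only $k=2$, so the signal to be preserved is a single Fiedler vector.

Approximating eigenvectors by step functions is better understood in the Euclidean norm. It underlies the improved Cheeger inequality of \citet{KLLOT2013} and the subspace rounding algorithm of \citet{Sinop2016}. \citet{JLJ2020} coarsen graphs by running $k$-means on eigenvectors. \citet{ChoiWang2026} bound a Frobenius objective for block-averaged Markov chains from both sides by the $k$-means distortion. We use a comparison of the same kind for our simplest upper bound. The seminorm $\|\cdot\|_L$, however, measures differences along edges. A group of vertices can be shifted almost for free, and this makes even one eigenvector hard to round.

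Our results are the following.
\begin{itemize}
\item For connected blocks, no nontrivial guarantee is possible unless $\mathrm P=\mathrm{NP}$. Even if an unweighted graph has a coarsening of constant size with error $N^{-\Omega(1)}$, it is NP-hard to find one of size $N^{1-\eta}$ with error below $1-\delta$ (Theorem~\ref{thm:connected}). Estimating the optimal value is equally hard. This answers both questions negatively for efficient methods.

\item For unrestricted blocks and $k=2$, the optimum can be approximated within $\sqrt\kappa$, where $\kappa$ is the condition number of $L$ (Proposition~\ref{prop:kmeans}). A factor $\kappa^{1/2-\eta}$, or any polynomial in $N$, is NP-hard even with $O(n)$ blocks (Theorem~\ref{thm:unrestricted}).

\item With an additive error and more blocks, the dependence on $\kappa$ disappears. For unrestricted blocks and the best reduction matrix, $k-1$ minimum cuts give squared error at most $(k-1)\OPT^2+\gamma$, using $O(nk\gamma^{-1}\log N)^{k-1}$ blocks (Theorem~\ref{thm:algorithm}).
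\end{itemize}

Section~\ref{sec:prelim} defines the objectives and records two spectral estimates. Sections~\ref{sec:connected} and~\ref{sec:unrestricted} treat connected and unrestricted blocks. Section~\ref{sec:additive} gives the minimum-cut algorithm and discusses what remains open.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Laplacians and partitions}

Let $G$ be a connected graph with vertex set $V$, $|V|=N$, and nonnegative edge weights $w_{uv}$. Its combinatorial Laplacian $L$ defines the form
\[
 \langle f,g\rangle_L=f^\top Lg=\sum_{\{u,v\}}w_{uv}(f_u-f_v)(g_u-g_v).
\]
We call $\|f\|_L^2$ the \emph{energy} of $f$. Norms and inner products without a subscript are Euclidean. We write $\Var(f)=\min_{c\in\mathbb R}\|f-c\1\|^2$, without dividing by $N$.

Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of $L$, with orthonormal eigenvectors $u_1,\dots,u_N$. Put
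\[
 U_k=\operatorname{span}\{u_1,\dots,u_k\},\qquad
 \kappa=\lambda_N/\lambda_2,\qquad
 x_j=u_j/\sqrt{\lambda_j}\quad(j\ge2).
\]
The $x_j$ are orthonormal for $\langle\cdot,\cdot\rangle_L$. Our algorithms take the first $k\geq2$ eigenpairs as given, and we count arithmetic operations. In our hard instances $\lambda_2$ is simple, so $U_2$ is unambiguous.

A partition $\cP$ of $V$ is \emph{connected} if each block induces a connected subgraph. Let $\cV_{\cP}$ be the space of functions constant on each block. The averaging operator $A_{\cP}$ is the Euclidean projection onto $\cV_{\cP}$. We also use the projection in energy: $R_{\cP}x$ is the unique mean-zero element of $\cV_{\cP}$ such that
\begin{equation}
 \langle R_{\cP}x,y\rangle_L=\langle x,y\rangle_L
 \qquad\text{for all }y\in\cV_{\cP}.
 \label{eq:galerkin}
\end{equation}

\subsection{The restricted spectral approximation error}

Alongside $\eps_k^{\av}$, define
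\[
 \eps_k(\cP)=\max_{\substack{x\in U_k\\ \|x\|_L=1}}\ \min_{y\in\cV_{\cP}}\|x-y\|_L,
 \qquad
 \OPT_k(n)=\min_{|\cP|\le n}\eps_k(\cP).
\]
The last minimum is over all partitions, connected or not. The inner minimum is attained at $R_{\cP}x$, which is linear in $x$. Thus $\eps_k$ is the error of the best reduction matrix. It is at most one, and it is a lower bound on the error of every scheme whose lifted signals are block-constant. This includes $\eps_k^{\av}$ and the multilevel averages of \citet{Loukas2019}. The partition with one block has error exactly one.

The second eigenvalue of the coarse graph, with blocks weighted by their sizes, is
\[
 \lambda_2(\cP)=\min\bigl\{\|y\|_L^2/\Var(y):\ y\in\cV_{\cP}\text{ nonconstant}\bigr\}\ \geq\lambda_2 .
\]
We set $\lambda_2(\cP)=\infty$ if there is only one block.

\subsection{Two spectral estimates}

\begin{lemma}[Rayleigh quotients and the error]
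\label{lem:spectral}
For every partition,
\begin{equation}
 1-\eps_2(\cP)^2\le\lambda_2/\lambda_2(\cP).
 \label{eq:rayleigh}
\end{equation}
Moreover, if $\lambda_3\ge2\lambda_2$ and $g$ is the component of a function $f$ orthogonal to $U_2$, then
\begin{equation}
 \|g\|_L^2\le2\bigl(\|f\|_L^2-\lambda_2\Var(f)\bigr).
 \label{eq:near}
\end{equation}
\end{lemma}

\begin{proof}
The first claim is trivial for one block. Otherwise $1-\eps_2(\cP)^2$ is the maximum of $\langle x_2,y\rangle_L^2/\|y\|_L^2$ over nonconstant $y\in\cV_{\cP}$, and
$\langle x_2,y\rangle_L^2=\lambda_2\langle u_2,y\rangle^2\le\lambda_2\Var(y)$.
For \eqref{eq:near}, expand $f$ in the eigenbasis and use $\lambda_j\le2(\lambda_j-\lambda_2)$ for $j\ge3$.
\end{proof}

\section{The connected case}
\label{sec:connected}

We build a graph in which almost all the energy of the Fiedler vector lies on many parallel paths, each with $r$ internal vertices. To capture a fixed fraction of this energy, a coarsening must place $\Omega(r)$ different blocks on most paths. Blocks can be shared between paths only by passing through a branching network. In the negative instances, each stage of this network loses a constant fraction of the blocks until few are left.

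\subsection{A gap problem for hypergraph colorings}

We use two known results. First, there is $\zeta_0>0$ such that it is NP-hard to distinguish $3$-colorable $5$-regular graphs from those in which every $3$-coloring leaves at least a $\zeta_0$ fraction of the edges monochromatic \citep{Petrank1994,FHKS2002}. Second, if a two-prover game with answer sets of bounded size has value at most $1-\zeta$, then its $\ell$-fold parallel repetition has value at most $e^{-c\ell}$, where $c>0$ depends only on $\zeta$ and the size bound \citep{Raz1998}.

The next lemma is a density version of the domatic number gap of \citet{FHKS2002}. Its proof follows their use of the symmetry of colorings, with a covering gadget in the style of \citet{LY1994}.

\begin{lemma}[Coloring gap]
\label{lem:coloring}
For every $\beta\ge1$ there are an integer $r\ge\beta$ and $\mu>0$ such that, given a set $X$ and a multiset $\cE$ of nonempty subsets of $X$, it is NP-hard to distinguish the following cases.
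\begin{description}
\item[Yes.] Some $r$-coloring of $X$ uses all $r$ colors on every member of $\cE$.
\item[No.] Every $A\subseteq X$ with $|A|\le\beta|X|/r$ is disjoint from at least a $\mu$ fraction of $\cE$.
\end{description}
\end{lemma}

\begin{proof}
Given a $5$-regular graph, consider the following game with answers in $\Z_3$. With probability $1/2$, both provers receive the same random vertex and must agree. Otherwise they receive the two ends of a random oriented edge and must disagree. A proper coloring wins always. For strategies $\chi,\chi'$ and a random oriented edge $(u,v)$, the losing probability is
\[
 \tfrac12\Pr[\chi(v)\ne\chi'(v)]+\tfrac12\Pr[\chi(u)=\chi'(v)]
 \ge\tfrac12\Pr[\chi(u)=\chi(v)].
\]
So negative instances have value at most $1-\zeta_0/2$. Repeat the game a constant number $\ell$ of times, so that their value is at most $1/(16\beta^2)$ and $r:=3^\ell\ge\beta$.

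Let $\Sigma=\Z_3^\ell$, and let $Q,Q'$ be the question sets, taken disjoint. They have equal size. The verifier picks uniformly from a multiset of constraints $(p,p',\Gamma)$, where $\Gamma\subseteq\Sigma^2$ is the set of accepted answers, and $p,p'$ are uniform on $Q,Q'$. Put $X=(Q\cup Q')\times\Sigma$. For each constraint and each $B\subseteq\Sigma$, include in $\cE$ the nonempty set
\[
 \bigl(\{p\}\times(\Sigma\setminus B)\bigr)\cup\bigl(\{p'\}\times\Gamma(B)\bigr),
 \qquad
 \Gamma(B)=\{b:(a,b)\in\Gamma\text{ for some }a\in B\}.
\]
For $A\subseteq X$, write $A_p=\{a:(p,a)\in A\}$. If $A_p\times A_{p'}$ meets $\Gamma$, then $A$ meets all $2^r$ sets of the constraint. Otherwise it misses the set with $B=A_p$.

In a positive instance, let $\varphi:Q\cup Q'\to\Sigma$ be a perfect strategy. Each shift $\varphi+\sigma$ with $\sigma\in\Sigma$ is also perfect. Coloring $(p,a)$ by $a-\varphi(p)$ therefore gives the Yes case.

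In a negative instance, let $|A|\le\beta|X|/r=2\beta|Q|$. The mean of $|A_p|+|A_{p'}|$ is at most $2\beta$, so at least half of the constraints have $|A_p|+|A_{p'}|\le4\beta$. Answer each question $p$ by a random element of $A_p$, or arbitrarily if $A_p$ is empty. If such a constraint has an accepted pair in $A_p\times A_{p'}$, it is satisfied with probability at least $1/(4\beta^2)$. These constraints therefore make up at most a quarter of the total. Hence at least a quarter of all constraints have no accepted pair in $A_p\times A_{p'}$, and we can take $\mu=2^{-r-2}$.
\end{proof}

\subsection{The branching construction}

Fix $\delta,\eta\in(0,1)$ and put $\alpha=\delta/6$. Apply Lemma~\ref{lem:coloring} with $\beta=2/\alpha$, and choose a constant $T$ with $(1-\mu/2)^T\le\alpha$. In this section, implicit constants depend only on $\delta$.

A \emph{bundle} is a set of $r$ vertices numbered $1,\dots,r$. To \emph{expand} a bundle, add a new copy of $X$ and join it completely to the bundle. Then, for each $E\in\cE$, add a new \emph{child} bundle and join it completely to the copy of $E$. The graph is unweighted and is built in four steps.
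\begin{enumerate}
\item Start with a root bundle and two vertices $s_-,s_+$. Expand the root, then all its children, and so on for $T$ rounds. This gives one \emph{branch}, with $|\cE|^T$ leaf bundles. Join every bundle vertex and every vertex of a copy of $X$ to $s_+$. Let $q$ be the number of edges so far, or a sufficiently large constant if that is greater.
\item Take $m=q^{\lceil7/\eta\rceil}$ such branches, sharing only the root bundle and $s_\pm$. Call the edges so far, and the vertices other than $s_\pm$, the \emph{wiring}.
\item For each leaf bundle, add $q^3$ paths $s_-,v_1,\dots,v_r,s_+$ with new internal vertices. Join each $v_a$ to vertex $a$ of that bundle. The total number of paths is $P=m|\cE|^Tq^3$.
\item Attach $M=q^2P$ pendant vertices to each of $s_-$ and $s_+$.
\end{enumerate}
The wiring has at most $mq\le P/q^2$ edges, and at most that many vertices. Also $|\cE|^T\le q$. Therefore
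\begin{equation}
 N=2M\bigl(1+O(q^{-2})\bigr)\le3mq^6,
 \qquad
 m/2\ge N/q^7\ge N^{1-\eta}.
 \label{eq:size}
\end{equation}
In particular the construction takes polynomial time. Define
\[
 K=\frac P{r+1},\qquad \Lambda=\frac{4K}N=\Theta(q^{-2}).
\]

Any $r$-coloring of $X$ gives a partition $B_0,\dots,B_{r+1}$ of the graph. For $1\le a\le r$, the block $B_a$ contains vertex $a$ of every bundle, vertex $v_a$ of every path, and all copies of elements of color $a$. The blocks $B_0$ and $B_{r+1}$ consist of $s_-$ and $s_+$, respectively, with their pendant vertices. Let $f$ equal $-1+2a/(r+1)$ on $B_a$.

\begin{lemma}[Spectrum of the construction]
\label{lem:construction}
Every function $y$ satisfies
\begin{equation}
 \sqrt{\Var(y)}\le\tfrac12\sqrt N\,|y_{s_+}-y_{s_-}|+r\|y\|_L .
 \label{eq:poincare}
\end{equation}
Furthermore $\lambda_3\ge r^{-2}\ge2\lambda_2$, and for every coloring of $X$,
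\begin{equation}
 \bigl(1-O(q^{-1})\bigr)\Lambda\le\lambda_2\le\frac{\|f\|_L^2}{\Var(f)}\le\bigl(1+O(q^{-2})\bigr)\Lambda .
 \label{eq:lambda}
\end{equation}
\end{lemma}

\begin{proof}
Let $y^\circ$ equal $y_{s_-}$ on $B_0$ and $y_{s_+}$ elsewhere. Then $\sqrt{\Var(y^\circ)}$ is at most the first term in \eqref{eq:poincare}. At a pendant or wiring vertex, $(y-y^\circ)^2$ is the energy of its edge to $s_-$ or $s_+$. At each of the $r$ internal vertices of a path, it is at most $r$ times the energy of that path. These edge sets are disjoint, so $\|y-y^\circ\|\le r\|y\|_L$. This proves \eqref{eq:poincare}.

The span of $u_2,u_3$ contains a nonzero $y$ with $y_{s_+}=y_{s_-}$, so $\lambda_3\ge r^{-2}$. For any $y$, the paths alone give $\|y\|_L^2\ge K(y_{s_+}-y_{s_-})^2$. Hence \eqref{eq:poincare} yields $\lambda_2\ge(\Lambda^{-1/2}+r)^{-2}$, which is the lower bound in \eqref{eq:lambda}.

Only path edges and wiring edges contribute to the energy of $f$, so $\|f\|_L^2\le4K+4mq$. The pendant vertices give $\Var(f)\ge2M$. This proves the upper bound, and $2\lambda_2\le r^{-2}$ follows for large $q$.
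\end{proof}

\subsection{Inapproximability of connected coarsening}

\begin{theorem}[Connected coarsening]
\label{thm:connected}
For all $\delta,\eta\in(0,1)$ there are constants $n$ and $c>0$ with the following property. Given a connected simple unweighted graph on $N$ vertices with $\lambda_3\ge2\lambda_2$, it is NP-hard to distinguish these cases.
\begin{description}
\item[Yes.] Some connected partition with exactly $n$ blocks has
\[
 \eps_2^{\av}(\cP)\le N^{-c},\qquad \lambda_2(\cP)\le(1+N^{-c})\lambda_2 .
\]
\item[No.] Every connected partition with at most $N^{1-\eta}$ blocks has
\[
 \eps_2(\cP)\ge1-\delta,\qquad \lambda_2(\cP)\ge\lambda_2/\delta .
\]
\end{description}
\end{theorem}

\begin{proof}
Use the graph above, with $n=r+2$.

\emph{The Yes case.} Let $\cP=\{B_0,\dots,B_{r+1}\}$ come from a coloring that uses every color on every member of $\cE$. Vertex $a$ of a child bundle has a neighbor of color $a$, which is adjacent to vertex $a$ of the parent bundle. Each path vertex $v_a$ is adjacent to vertex $a$ of its leaf bundle. Hence every block is connected.

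Write $f=b\1+x+g$, where $x$ is a multiple of $u_2$ and $g\perp U_2$. By \eqref{eq:near} and \eqref{eq:lambda}, $\|g\|_L^2=O(q^{-1})\|f\|_L^2$, and therefore $\|g\|_L^2=O(q^{-1})\|x\|_L^2$. Each block has at least $P$ vertices and at most $2P+mq\le3P$ outgoing edges. If $\bar g_a$ is the mean of $g$ on $B_a$, then
\[
 \|A_{\cP}g\|_L^2\le6P\sum_a\bar g_a^2\le6\|g\|^2\le6r^2\|g\|_L^2 .
\]
Since $A_{\cP}f=f$, we have $x-A_{\cP}x=A_{\cP}g-g$. Thus $\eps_2^{\av}(\cP)=O(q^{-1/2})$. Also, \eqref{eq:lambda} gives $\lambda_2(\cP)\le(1+O(q^{-1}))\lambda_2$. By \eqref{eq:size}, $q$ is at least a fixed positive power of $N$, which gives the constant $c$.

\emph{The No case.} Let $\cP$ be connected with at most $N^{1-\eta}\le m/2$ blocks. Call a block \emph{rooted} if it meets the root bundle and contains neither $s_-$ nor $s_+$. For a bundle $b$, let $a(b)\le r$ be the number of rooted blocks that meet it.

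Consider one expansion of $b$. A rooted block that meets the new copy of $X$ must meet $b$. A rooted block that meets the child indexed by $E$ must meet the copy of $E$. Both statements hold because the block contains a path to the root that avoids $s_\pm$. In particular, $a(b')\le a(b)$ for each child $b'$.

Suppose $a(b)\ge\alpha r$. The blocks are disjoint, so at least half of those counted by $a(b)$ occupy at most $2|X|/a(b)\le\beta|X|/r$ vertices of the copy of $X$. Each of these misses at least a $\mu$ fraction of the children. Combining the cases $a(b)\geq\alpha r$ and $a(b)<\alpha r$, the average of $a(b')$ over the children is at most
\[
 (1-\mu/2)\,a(b)+(\mu/2)\,\alpha r .
\]
After $T$ rounds, the average of $a(b)$ over the leaf bundles of any branch is at most $2\alpha r$.

The \emph{interior} of a branch consists of its wiring and path vertices, excluding the root bundle and $s_\pm$. The interiors are disjoint, so at least $m/2$ of them contain no entire block. Consider a path with leaf bundle $b$ in such a branch. Every block that meets the path either contains $s_-$ or $s_+$, or is rooted and meets $b$. Hence any $y\in\cV_{\cP}$ takes at most $a(b)+2$ values along the path.

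Put $D=y_{s_+}-y_{s_-}$ and erase the loops from this sequence of values. At most $a(b)+1$ of the original increments remain, and they sum to $D$. The path therefore has energy at least $D^2/(a(b)+1)$. Jensen's inequality and $\alpha r\ge2$ give
\[
 \|y\|_L^2\ge\frac P2\cdot\frac{D^2}{2\alpha r+1}\ge\frac{KD^2}{5\alpha}.
\]
Substituting into \eqref{eq:poincare} and using \eqref{eq:lambda}, we obtain for large $q$
\[
 \frac{\lambda_2}{\lambda_2(\cP)}
 \le\bigl(1+O(q^{-2})\bigr)\bigl(\sqrt{5\alpha}+r\sqrt\Lambda\bigr)^2\le6\alpha=\delta .
\]
Finally, \eqref{eq:rayleigh} gives $\eps_2(\cP)\ge\sqrt{1-\delta}\ge1-\delta$.
\end{proof}

The error of a given partition can be evaluated to high accuracy in polynomial time, so the theorem applies to finding a coarsening as well as to estimating its value. Neither bound in the No case leaves much room: one block has error one, and $N$ blocks have error zero.

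\subsection{Contrast with graph contractibility}

\citet{BV1987} showed, by a reduction from hypergraph coloring, that deciding whether a graph can be contracted to a four-vertex path is NP-complete. A single expansion in our construction uses connectivity in a similar way. Exact contractibility, however, can fail at a place that carries almost no energy, and extra blocks can repair it. The $T$ rounds spread the failure over most of the energy. The $m$ branches make a repair cost $N^{1-\eta}$ blocks.

\section{The unrestricted case}
\label{sec:unrestricted}

We now allow arbitrary blocks. If all weights are positive, as in a Gaussian kernel graph, every partition is connected and the two problems coincide. Our hard instances in this section have this property.

\subsection{Rounding by \texorpdfstring{$k$}{k}-means}

Define
\[
 \Delta(\cP)=\sum_{j=2}^k\|x_j-A_{\cP}x_j\|^2 .
\]
This is the $k$-means cost of $\cP$ for the points $(x_2(v),\dots,x_k(v))$, $v\in V$. The following comparison is the analogue, for our objective, of the spectral sandwich of \citet{ChoiWang2026}.

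\begin{proposition}[Guarantee for $k$-means]
\label{prop:kmeans}
If $\widehat{\cP}$ minimizes $\Delta$ within a factor $\rho$ among partitions with at most $n$ blocks, then
\[
 \eps_k^{\av}(\widehat{\cP})\le\sqrt{\rho(k-1)\kappa}\ \OPT_k(n).
\]
\end{proposition}

\begin{proof}
By Cauchy--Schwarz, $\eps_k^{\av}(\cP)^2\le\sum_j\|x_j-A_{\cP}x_j\|_L^2\le\lambda_N\Delta(\cP)$. For $y\in\cV_{\cP}$,
\[
 \|x_j-y\|_L^2\ge\lambda_2\Var(x_j-y)\ge\lambda_2\|x_j-A_{\cP}x_j\|^2,
\]
so $\lambda_2\Delta(\cP)\le(k-1)\eps_k(\cP)^2$. Apply the first bound to $\widehat{\cP}$ and the second to an optimal partition.
\end{proof}

A constant $\rho$ is achievable in polynomial time \citep{Kanungo2004}. For $k=2$ the points lie on a line, and dynamic programming gives $\rho=1$. We show next that the resulting factor $\sqrt\kappa$ has the best possible exponent.

\subsection{Covering by translates}

A finite set $U\subset\Z^d$ \emph{hosts} a family of sets if it contains a translate of each member.

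\begin{lemma}[Hosting gap]
\label{lem:host}
For every constant $B\ge1$, given integers $H\ge n_0\geq1$ in unary and a family of subsets of $\{0,\dots,H\}$, each with at least two elements, it is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes.] Some host $U\subseteq\{0,\dots,H\}$ has $|U|\le n_0$.
\item[No.] Every host $U\subset\Z$ has $|U|>4Bn_0$.
\end{description}
\end{lemma}

\begin{proof}
There is $\zeta>0$ such that, given a simple graph with $e$ edges and an integer $1\le c\le e$, it is NP-hard to distinguish maximum cut at least $c$ from maximum cut at most $c-\zeta e$ \citep{PY1991,ALMSS1998}. Let the graph have $\nu$ vertices, and put $R=\lceil2(\nu^2+1)/\zeta\rceil$.

\emph{A gap in three dimensions.} To the $2e$ ordered pairs $(i,j)$ of adjacent vertices, assign disjoint $R$-element subsets $Y_{ij}$ of $\{(a,a^2,0):1\le a\le2eR\}$. Let $z=(0,0,1)$ and $I=\{z,2z,\dots,4eRz\}$. Define
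\[
 X_i=I\cup\bigcup_{j\sim i}\bigl(Y_{ij}\cup(Y_{ji}+z)\bigr).
\]
Given a cut of size at least $c$, shift the sets on one side by $z$. Each cut edge then produces $R$ coincidences. The union is a host of size at most
\[
 n_1:=R(8e-c)+1\le8eR .
\]

Now take a negative instance. For a set $J$ of vertices, let $\omega(J)=\sum_{i\in J}\deg(i)/(2e)$. We claim that every host $U$ of $\{X_i:i\in J\}$ satisfies
\begin{equation}
 |U|\ge\omega(J)\,n_2,\qquad n_2:=(1+\zeta/16)\,n_1 .
 \label{eq:subfamily}
\end{equation}
Assume $J\neq\varnothing$ and fix translates $X_i+t_i\subseteq U$. Call the first two coordinates horizontal. Outside their copies of $I$, the translates have $4eR\,\omega(J)$ points, counted with multiplicity. Discard such a point if it has the same horizontal position as some point of a translate with a different horizontal shift. Two distinct translates of a parabola meet at most once, and $X_i\setminus I$ has at most one point in each horizontal position. So at most $\nu^2$ points are discarded.

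No remaining point lies in a copy of $I$. Two remaining points coincide only if they come from the same element of some $Y_{ij}$ and $t_i=t_j+z$. Each edge produces at most $R$ such coincidences. The edges that produce any are cut by the parity of the last coordinate of $t_i$, so there are at most $c-\zeta e$ of them. Counting also one copy of $I$,
\begin{align*}
 |U|&\ge4eR+4eR\,\omega(J)-\nu^2-R(c-\zeta e)\\
 &\ge4eR\,\omega(J)+\bigl[R(4e-c)+1+R\zeta e/2\bigr]
 \ \ge\ \omega(J)\,(n_1+R\zeta e/2).
\end{align*}
This proves \eqref{eq:subfamily}.

\emph{Amplification.} Consider all products $X_{i_1}\times\dots\times X_{i_d}\subset\Z^{3d}$. In a positive instance they have a host of size at most $n_1^d$. In a negative instance every host $U$ has size at least $n_2^d$, by induction on $d$. Indeed, for $\xi\in\Z^{3(d-1)}$, let $J_\xi$ be the set of $i$ such that the fiber of $U$ over $\xi$ contains a translate of $X_i$. For each $i$, the set $\{\xi:i\in J_\xi\}$ hosts all products of length $d-1$. By \eqref{eq:subfamily},
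\[
 |U|\ge n_2\sum_\xi\omega(J_\xi)
 =n_2\sum_i\omega(\{i\})\,|\{\xi:i\in J_\xi\}|\ge n_2^d .
\]
Choose a constant $d$ with $(1+\zeta/16)^d>4B$, and put $n_0=n_1^d$.

\emph{Projection to the line.} List the products as $W_1,\dots,W_m$. They and the host of the positive case lie in $[0,D]^{3d}$ for an explicit, polynomially bounded integer $D$. Let $b=mD+1$ and $\pi(a)=\sum_{l=1}^{3d}a_lb^{l-1}$. The only integer vector with $\pi(a)=0$ and $\|a\|_\infty<b$ is zero. We output the sets $\pi(W_i)$ and $H=\max\{b^{3d},n_0\}$. The Yes case is immediate.

Suppose $U\subset\Z$ contains translates $\pi(W_i)+t_i$. Take a spanning forest of their intersection graph, and set $\tilde t_i=0$ at each root. Along a forest edge from $i$ to $j$, pick $a\in W_i$ and $a'\in W_j$ with $\pi(a)+t_i=\pi(a')+t_j$, and set $\tilde t_j=\tilde t_i+a-a'$. Within a component, $\pi(\tilde t_i)-t_i$ is constant and $\|\tilde t_i-\tilde t_j\|_\infty\le(m-1)D$. Hence every coincidence $\pi(a)+t_i=\pi(a')+t_j$ implies $a+\tilde t_i=a'+\tilde t_j$. So $\bigcup_i(W_i+\tilde t_i)$ is a host of size at most $|U|$, which proves the No case.
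\end{proof}

\subsection{Optimality of the square-root factor}

We represent each set by a path along which the Fiedler vector varies on a small scale $\tau$. Translating the path costs energy of order $\tau^2$, whereas deforming it costs energy of order $\tau$.

\begin{theorem}[Unrestricted coarsening]
\label{thm:unrestricted}
Fix $B\ge1$ and $\eta\in(0,1/2)$. The input is a complete graph on $N$ vertices with rational weights in $[1/N,N^{O(1/\eta)}]$ and $\lambda_3\ge2\lambda_2$, an integer $n$, and a rational $\theta>0$. It is NP-hard to distinguish the following cases.
\begin{description}
\item[Yes.] Some partition with exactly $n$ blocks has $\eps_2^{\av}(\cP)\le\theta$.
\item[No.] Every partition with at most $Bn$ blocks has
$\eps_2(\cP)>\max\{\kappa^{1/2-\eta},N^{1/\eta}\}\,\theta$.
\end{description}
\end{theorem}

\begin{proof}
Let $X_1,\dots,X_m$ be an instance from Lemma~\ref{lem:host}, and put $n=n_0+3\le4n_0$.

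\emph{The graph.} For each $i$ and $a\in X_i$, create a \emph{path vertex} $(i,a)$ with label $a$. Give it its own \emph{spare vertices}: one for each label in $\{-2H,\dots,2H\}$, and one more with label $-a$. Call path and spare vertices \emph{inner}, and let $p>4H$ be their number. Their labels sum to zero. Add two sets $S_+,S_-$ of $M=3p$ vertices each. Then $N=7p$. Put
\[
 \tau=N^{-\lceil10/\eta\rceil},\qquad\theta=3N\tau .
\]
Let $f=\pm1$ on $S_\pm$, and let $f_v$ be $\tau$ times the label of $v$ on inner vertices. There $|f_v|\le1/4$.

For consecutive elements $a<a'$ of $X_i$, join $(i,a)$ to $(i,a')$ with weight $1/(\tau(a'-a))$. These edges contribute $j_v$ to $(Lf)_v$, where $j_v=1$ at the top of a path, $j_v=-1$ at the bottom, and $j_v=0$ otherwise. Set
\[
 \alpha_v^\pm=\tfrac32\pm\bigl(f_v+\tfrac12j_v\bigr)\in[\tfrac34,\tfrac94].
\]
Join each inner $v$ to each vertex of $S_\pm$ with weight $\alpha_v^\pm/M$. Both $f_v$ and $j_v$ sum to zero over inner vertices, so
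\[
 \sigma:=\sum_v\alpha_v^+(1-f_v)=\sum_v\alpha_v^-(1+f_v)<M .
\]
Join all pairs inside $S_+$ and inside $S_-$ with weight one. Join all pairs between $S_+$ and $S_-$ with weight $(M-\sigma)/(2M^2)$.

At an inner vertex, $(Lf)_v=3f_v-(2f_v+j_v)+j_v=f_v$. On $S_\pm$, $Lf=\pm(\sigma/M+(M-\sigma)/M)=\pm1$. Thus $Lf=f$. If $g$ sums to zero on each of $S_+$ and $S_-$, then
\[
 \|g\|_L^2\ge\sum_{v\text{ inner}}(\alpha_v^++\alpha_v^-)g_v^2+M\sum_{v\in S_+\cup S_-}g_v^2\ge3\|g\|^2 .
\]
These functions form a subspace of codimension two, so the third eigenvalue is at least $3$.

Finally, add $1/N$ to the weight of every pair. This adds $\Var(g)$ to the energy of each $g$, and so raises every nonzero eigenvalue by one. In the final graph, $f$ is a Fiedler vector, $\lambda_2=2$ and $\lambda_3\ge4$. All degrees are at most $3/\tau$, and $\lambda_N$ is at most twice the largest degree. Hence
\begin{equation}
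 \kappa\le3/\tau,\qquad 12p\le\|f\|_L^2=2\|f\|^2\le2N .
 \label{eq:final-graph}
\end{equation}

\emph{The Yes case.} Suppose $X_i+t_i\subseteq U\subseteq\{0,\dots,H\}$ and $|U|\le n_0$. Put $(i,a)$ in a block indexed by $c=a+t_i$, together with one of its spare vertices of label $2c-a$. The mean of $f$ on this block is exactly $\tau c$. The unused spare vertices form one block, and $S_+,S_-$ form two more. Split $S_+$ if necessary to reach exactly $n$ blocks.

The error $g=f-A_{\cP}f$ vanishes on $S_\pm$, is constant on each path, and satisfies $|g_v|\le4H\tau$. Therefore
\[
 \|g\|_L^2=3\|g\|^2+\Var(g)\le64pH^2\tau^2 .
\]
By \eqref{eq:final-graph}, $\eps_2^{\av}(\cP)\le3H\tau\le\theta$.

\emph{The No case.} Let $y$ take at most $Bn\le4Bn_0$ values. Suppose that on every path edge the increments of $y$ and $f$ differ by less than $\tau/(2N)$. There is a real $s$ such that all $N$ numbers $y_v/\tau-s$ are at distance at least $1/(2N)$ from $\Z$. The integers $\lfloor y_v/\tau-s\rfloor$ then have exactly the increments of the labels along each path. They form a host of size at most $4Bn_0$, a contradiction.

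So the increments differ by at least $\tau/(2N)$ on some path edge. Its weight is at least $1/(\tau H)$, whence
\begin{equation}
 \|f-y\|_L^2\ge\frac\tau{4HN^2}.
 \label{eq:deformation}
\end{equation}
By \eqref{eq:final-graph} and $H\le N$, every partition with at most $Bn$ blocks has
\[
 \eps_2(\cP)\ge\frac{\sqrt\tau}{3N^2}=\frac{\tau^{-1/2}}{9N^3}\,\theta .
\]
Our choice of $\tau$ gives $\kappa^{1/2-\eta}\le2\tau^{-1/2}N^{-10}$ and $N^{1/\eta}\le\tau^{-1/2}N^{-8}$, which completes the proof.
\end{proof}

\section{Additive error and a minimum-cut algorithm}
\label{sec:additive}

The difficulty in Theorem~\ref{thm:unrestricted} lies in choosing the values that a step function should take. We now show that one fixed grid of values is good enough for every graph, if a small additive error is allowed. The best assignment of vertices to this grid can be computed exactly.

\subsection{The minimum-cut coarsening algorithm}

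For $0<h\le1$, put $c_i=N^{-1/2}((1+h)^i-1)$. Let $C_h$ consist of the numbers $\pm c_i$, from $i=0$ up to the first index with $c_i\ge1$. Then $|C_h|=O(h^{-1}\log N)$. A \emph{cell} is an interval between consecutive grid points. A cell that contains $t$ has length at most $h(|t|+N^{-1/2})$.

\begin{algorithm}[H]
\caption{Minimum-cut coarsening, with parameters $n$, $k$ and $\gamma\in(0,1]$}
\label{alg:cut}
\begin{enumerate}
\item Set $h=\gamma/(3n(k-1))$.
\item \emph{Grid fitting.} For $j=2,\dots,k$, compute a function $\widehat y_j:V\to\lambda_j^{-1/2}C_h$ that minimizes $\|x_j-\widehat y_j\|_L^2$.
\item \emph{Refinement.} Return the partition $\widehat{\cP}$ into level sets of $(\widehat y_2,\dots,\widehat y_k)$.
\end{enumerate}
\end{algorithm}

Step~2 uses the layered construction of \citet{Ishikawa2003}, which we recall for our nonuniform grid. Let the grid be $d_0<\dots<d_J$, with gaps $g_a=d_a-d_{a-1}$. Write $y_v=d_0+\sum_ag_az_{v,a}$ with binary variables $z_{v,1}\ge\dots\ge z_{v,J}$. Any function of a single $y_v$ is affine in these variables. The remaining terms of the objective are $-2w_{uv}y_uy_v$. For binary variables, $-2zz'=|z-z'|-z-z'$. So the objective is an affine function plus
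\[
 \sum_{\{u,v\}}\sum_{a,b}w_{uv}g_ag_b\,|z_{u,a}-z_{v,b}| .
\]
This is a minimum-cut problem on $NJ+2$ nodes, with arcs of infinite capacity enforcing monotonicity.

\subsection{Currents in the coarse graph}

Rounding an arbitrary step function can create much energy on heavy edges. For a projection $y=R_{\cP}x$, however, the currents $w_{uv}|y_u-y_v|$ are controlled by $Lx$ alone. The size of the weights does not enter.

\begin{lemma}[Rounding a projection]
\label{lem:rounding}
Let $|\cP|\le n$, let $y=R_{\cP}x$, and let $s>0$ satisfy $\|y\|\le s$. There is a random function $\tilde y:V\to sC_h$ with
\[
 \mathbb E\tilde y=y,\qquad \mathbb E\|\tilde y-y\|_L^2\le2hns\|Lx\| .
\]
\end{lemma}

\begin{proof}
Draw one uniform $\xi\in[0,1]$. Fix for each $v$ a cell $[d,d']$ of $sC_h$ containing $y_v$. Set $\tilde y_v=d'$ if $\xi\le(y_v-d)/(d'-d)$, and $\tilde y_v=d$ otherwise. This rounding is unbiased.

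Consider an edge with $y_u\le y_v$, and let $\ell$ be the larger of its two cell lengths. We claim that the variance of $\tilde y_v-\tilde y_u$ is at most $\ell(y_v-y_u)$. If the cells coincide, the difference equals $\ell$ with probability $(y_v-y_u)/\ell$ and is zero otherwise. If they differ, some grid point $d$ lies in $[y_u,y_v]$. The two individual variances are then at most $\ell(d-y_u)$ and $\ell(y_v-d)$. The covariance is nonnegative, because both variables are nonincreasing in $\xi$. This proves the claim, and so
\begin{equation}
 \mathbb E\|\tilde y-y\|_L^2
 \le h\sum_{\{u,v\}}w_{uv}|y_u-y_v|\bigl(\max\{|y_u|,|y_v|\}+sN^{-1/2}\bigr).
 \label{eq:variance}
\end{equation}

Charge each nonzero term to an endpoint value of largest modulus. Consider a value $c>0$, and let $S=\{v:y_v\ge c\}$. Every edge charged to $c$ leaves $S$. Since $\1_S\in\cV_{\cP}$, equation \eqref{eq:galerkin} gives
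\[
 \sum_{v\in S,\ u\notin S}w_{uv}|y_v-y_u|
 =\langle y,\1_S\rangle_L=\sum_{v\in S}(Lx)_v .
\]
Because $|y_v|\ge c$ on $S$, the terms charged to $c$ sum to at most
\[
 \sum_{v\in S}|(Lx)_v|\bigl(|y_v|+sN^{-1/2}\bigr)\le2s\|Lx\| .
\]
Negative values are handled symmetrically, and nothing is charged to zero. There are at most $n$ values, so \eqref{eq:variance} gives the result.
\end{proof}

\subsection{Guarantee for the minimum-cut algorithm}

\begin{theorem}[Additive guarantee]
\label{thm:algorithm}
On every connected weighted graph and for $n\le N$, Algorithm~\ref{alg:cut} runs in time polynomial in $N$ and $1/\gamma$. Its output satisfies
\[
 |\widehat{\cP}|\le\Bigl(\frac{Cnk\log N}\gamma\Bigr)^{k-1},
 \qquad
 \eps_k(\widehat{\cP})^2\le(k-1)\OPT_k(n)^2+\gamma,
\]
where $C$ is an absolute constant.
\end{theorem}

\begin{proof}
The running time and the number of blocks follow from the size of $C_h$. Let $\cP$ attain $\eps=\OPT_k(n)$, and write $R=R_{\cP}$. If $k\ge3$ and $\eps^2>1/2$, the error bound is trivial. Assume otherwise.

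Fix $j\in\{2,\dots,k\}$. Let $y$ be the component of $Rx_j$ that is orthogonal in energy to $Rx_2,\dots,Rx_{j-1}$. Then $\|y\|_L\le1$ and $y=Rx'$, where
\[
 x'\in x_j+\operatorname{span}\{x_2,\dots,x_{j-1}\},\qquad\|x'\|_L\ge1 .
\]
For $2\le i<j$ we have $\langle y,x_i\rangle_L=\langle y,Rx_i\rangle_L=0$. As $y$ also has mean zero, it is orthogonal to $U_{j-1}$. Therefore $\|y\|\le\lambda_j^{-1/2}$.

The definition of $\eps$ gives $\|y\|_L^2\ge(1-\eps^2)\|x'\|_L^2$. Moreover $\langle x_j,y\rangle_L=\langle x',y\rangle_L=\|y\|_L^2$, so
\[
 \|x_j-y\|_L^2=1-\|y\|_L^2\le\eps^2 .
\]
We also have $\|x'\|_L^2\le2$. For $k=2$ this holds because $x'=x_2$, and for $k\ge3$ because $\eps^2\le1/2$. Since $x'\in U_j$, it follows that $\|Lx'\|\le\sqrt{2\lambda_j}$.

Apply Lemma~\ref{lem:rounding} to $x'$ with $s=\lambda_j^{-1/2}$. The rounding is unbiased and $\widehat y_j$ is optimal on the grid, so
\begin{equation}
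 \|x_j-\widehat y_j\|_L^2
 \le\|x_j-y\|_L^2+\mathbb E\|\tilde y-y\|_L^2
 \le\eps^2+3hn=\eps^2+\frac\gamma{k-1}.
 \label{eq:each}
\end{equation}
Finally, if $\sum_ja_j^2=1$, approximate $\sum_ja_jx_j$ by $\sum_ja_j\widehat y_j\in\cV_{\widehat{\cP}}$. By Cauchy--Schwarz, the squared error is at most the sum of \eqref{eq:each} over $j$.
\end{proof}

For the Fiedler vector, the same computation estimates how small the error can be.

\begin{corollary}[A computable certificate]
\label{cor:certificate}
For $k=2$, let $v=\|x_2-\widehat y_2\|_L^2$ and $n'=|C_h|=O(n\gamma^{-1}\log N)$. Then
\[
 \OPT_2(n')^2\le v\le\OPT_2(n)^2+\gamma .
\]
In particular, $v-\gamma$ is a lower bound on the squared error of every coarsening with at most $n$ blocks, for every $k\ge2$ and every reduction matrix.
\end{corollary}

\begin{proof}
The function $\widehat y_2$ takes at most $n'$ values, which gives the first inequality. The second is \eqref{eq:each}. The last statement follows from $U_2\subseteq U_k$.
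\end{proof}

\subsection{Interpretation and limitations}

Algorithm~\ref{alg:cut} may return disconnected blocks. By Theorem~\ref{thm:connected}, no polynomial-time algorithm has a comparable guarantee with connected blocks unless $\mathrm P=\mathrm{NP}$, even when it is compared only with connected partitions. Requiring connectivity therefore changes the approximability of coarsening, already for one eigenvector.

The guarantee of Theorem~\ref{thm:algorithm} is for the reduction $R_{\widehat{\cP}}$, which is obtained by solving a Laplacian system on the coarse graph. We do not claim it for block averages. Its number of blocks is exponential in $k$, and we do not know whether this is necessary. All our statements concern the combinatorial Laplacian. The hard instances have vertices of large degree, so better guarantees remain possible for planar or bounded-degree graphs.

\end{document}
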